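# The Limits of Backpropagation Under a Deadline in Layer-Wise Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layer-wise federated learning (FL) lets a straggler stop backpropagation at the deadline and report the layers it has finished. Existing analyses take this local rule as given. We determine how much any other rule could achieve in wide ReLU networks, measuring time by the weights read. At any fixed training round, every adaptive randomized algorithm with time for $k$ layers is matched, to any fixed tolerance, by exact backpropagation through $k+O(k^{2/3})$ layers started from a linear prediction. For the first round we derive three asymptotically exact laws. The best gradient fidelity at depth $h\ge k$ is $\exp(-\pi(h-k)^3/(6h^2))$. The best total fidelity is $k+\frac43\sqrt{2k/\pi}$ layers, so truncation is optimal to first order but not to second. Finally, with time for a fraction $\theta$ of the backward pass, one extra vector from the server raises the optimal first-layer fidelity from exponentially small to $\theta^3$.

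## I. Introduction

Federated learning (FL) trains a shared model on data that remains at edge devices [1]. In synchronous FL the slowest device sets the pace, so low-latency systems impose a deadline. What the slow devices, or *stragglers*, can contribute before that deadline is a basic design question.

Lang, Cohen and Shlezinger [2] observed that an interrupted backward pass has already produced the gradients of the last layers. Their scheme, straggler-aware layer-wise FL (SALF), aggregates these partial gradients. Subsequent work optimizes deadlines and batch sizes [3], or the distribution of the truncation depth [4]. In all these schemes, a layer that is not reached receives nothing, and [2] notes that persistent stragglers should therefore bias the model.

A straggler has many other options. It can keep only large backward signals [5], sample the matrix products [6]–[8], predict the signal [9], [10], or guess it [11]. If some such method gave accurate gradients for all layers at half the cost, truncation would be the wrong local rule. Known results do not settle this. Oktay et al. [7] found that their sampling scheme can have variance exponential in depth. Bakong et al. [8] derived optimal unbiased sketches for a single layer, and left coordination across layers open. These results concern particular families of estimators.

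In this work we bound *all* algorithms that read a limited number of weights. They may visit the layers in any order, revisit them, and compute without restriction. They are also given the forward pass and the entire training history. We prove that unpredictable gradient information cannot cross substantially more layers than exact backpropagation could traverse in the same time. To our knowledge, this is the first lower bound of this generality for approximate backpropagation.

The bound is sharp, including its leading constant. It identifies exactly how much can be gained over SALF, with and without help from the server. The algorithms attaining it use known ideas, namely pruning [5] and synthetic gradients [9]. Our main contribution is the converse.

Section II presents the model, and Section III gives the algorithm and the general bound. Section IV derives the exact laws, and Section V concludes. All proofs appear in the Appendix.

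We write $\|\cdot\|$ for the Euclidean or operator norm, $\operatorname{avg}$ for an arithmetic mean, and $\Pi_{\mathcal V}$ for orthogonal projection onto $\mathcal V$. The symbols $o_P$ and $O_P$ denote orders in probability as the width grows. For vectors and matrices they refer to the Euclidean and Frobenius norms.

## II. System Model

We describe the learning procedure in Subsection II-A and the deadline in Subsection II-B.

### A. Federated Learning

A server and $U$ users train a fully connected ReLU network with $L$ layers, width $n$, and $c$ outputs. As in [2], each user computes a gradient on one sample per round. We follow one user, with input $x$, in one round. Its forward pass is
$$a_0=x,\qquad a_l=\max(W_la_{l-1},0)\in\mathbb R^n\quad(1\le l<L),$$
with output $W_La_{L-1}$. The diagonal $0/1$ matrix $D_l$ marks the $n_l$ active neurons of layer $l$.

Let $\delta_L$ be the derivative of the loss at the output, scaled to unit norm. Backpropagation computes
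$$\delta_{l-1}=D_{l-1}W_l^T\delta_l .\tag{1}$$
The gradient of layer $l$ is $\delta_la_{l-1}^T$. Since $a_{l-1}$ is known, estimating this gradient in squared error is equivalent to estimating $\delta_l$.

Write $W_l=W_l^0+\Delta_l$, where $W_l^0$ is the initialization. Every earlier gradient has rank at most one. It accessed $W_l^0$ through one *forward product* $W_l^0v$ and at most one *backward product* $(W_l^0)^Tu$. Thus $t$ rounds of federated averaging or SALF use at most $tU$ products of each kind, and $\operatorname{rank}\Delta_l\le tU$. The *history* $\mathcal H$ records these products, any others computed by the server, and the user's current forward pass.

### B. System Heterogeneity

A *straggler algorithm* knows $\mathcal H$ and reads weights one at a time, adaptively and possibly at random. For $2\le l\le L-1$, reading an entry of $W_l$ that joins two active neurons costs $1/(n_ln_{l-1})$. Exact backpropagation through one such layer therefore costs one unit.

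Everything else is free. This includes all other weights, all arithmetic, and a bounded number of further forward products, as used by zeroth-order and forward-mode methods. The algorithm has *deadline* $k$ if its total cost never exceeds $k$. We denote everything it has seen, including $\mathcal H$ and its own randomness, by $\mathcal F$.

For a random vector $X$, let $|X|=(\mathbb E[\|X\|^2\mid\mathcal H])^{1/2}$. The *fidelity* of an estimate $\hat\delta_l$ is
$$1-|\hat\delta_l-\delta_l|^2/|\delta_l|^2 .$$
With an integer deadline $k$, SALF has fidelity one on the $k$ layers below layer $L-1$ and reports nothing for earlier layers.

## III. Deadline-Optimal Backpropagation

Subsection III-A presents the algorithm, Subsection III-B shows that it cannot be substantially improved, and Subsection III-C discusses the result.

### A. Windowed Backpropagation Algorithm

Let $M_l=\mathbb E[W_l^T\mid\mathcal H]$ and $\mu_l=\mathbb E[\delta_l\mid\mathcal H]$. Under the assumptions below, $M_l$ has bounded rank and
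$$\mu_L=\delta_L,\qquad \mu_{l-1}=D_{l-1}M_l\mu_l .$$
Given the factors of $M_l$, this prediction takes $O(n)$ operations per layer and reads no weights.

> **Algorithm 1: Windowed backpropagation**
>
> **Input:** entry layer $b$, window length $h$, pruning fractions $s_1,\dots,s_h$.
>
> 1. Set $\hat\delta_b=\mu_b$. If $b=L-1$, the exact $\delta_{L-1}$ is free and may be used instead.
> 2. For $i=1,\dots,h$, zero the fraction $s_i$ of active coordinates of $\hat\delta_{b-i+1}$ that are smallest in magnitude, rounding up. Apply (1) to the pruned copy to obtain $\hat\delta_{b-i}$.
>
> **Result:** $\hat\delta_{b-1},\dots,\hat\delta_{b-h}$, at cost at most $\sum_i(1-s_i)$.

SALF's local rule is the case $b=L-1$ with an exact start and no pruning. For $l=b-h$, the error of the unpruned window started from $\mu_b$ is
$$\varepsilon_{l,h}=J(\delta_b-\mu_b),\qquad J=D_lW_{l+1}^T\cdots D_{b-1}W_b^T .$$

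### B. Analysis

*1) Analysis Assumptions:* We let $n\to\infty$ with $L$, $c$, and the following constants $r,\nu,B$ fixed.

- **AS1.** For $l\ge2$, the entries of the matrices $W_l^0$ are i.i.d. $N(0,2/n)$. The history starts from information independent of these matrices. It accesses each through at most $r$ adaptive products of each kind. It determines $\Delta_l$, whose rank is at most $r$. The straggler makes at most $r$ further forward products per layer.
- **AS2.** On the realized history, $n_l\ge\nu n$ for all hidden layers, where $\nu>0$, and $\|M_l\|\le B$.

Since $\|M_l\|\le\|\Delta_l\|+2\|W_l^0\|$, AS2 allows updates of constant operator norm. This is the scale at which wide networks learn features [12].

*2) Statistical Modelling of the Unread Weights:* We use Gaussian conditioning [13]. Given the answers to adaptive linear queries, a Gaussian vector has the same law as if those queries had been fixed in advance. Hence, given $\mathcal H$, the layers are independent and
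$$W_l^T=M_l+P_lG_lQ_l .\tag{2}$$
Here $G_l$ has i.i.d. $N(0,2/n)$ entries, $P_l$ and $Q_l$ are orthogonal projections of corank at most $r$, and $\operatorname{rank}M_l\le3r$. The first lemma is a standard consequence, in the style of [14].

**Lemma 1.** *Under AS1–AS2, conditionally on $\mathcal H$ and for $l<L$,*
$$\sqrt n(\delta_l-\mu_l)=\tau_lD_lg_l+o_P(\sqrt n).$$
*The number $\tau_l$ is bounded and determined by $\mathcal H$. The vector $g_l$ is standard Gaussian, and $(\delta_l,g_l)$ is independent of $W_2,\dots,W_l$.*

*Proof:* See Appendix A.

The second lemma prices the weights left unread. For $\gamma\in[1/2,1)$ and $s\in[0,1]$, define
$$d_\gamma(s)=\frac{1-s}{\sqrt\gamma}+\frac{s}{\sqrt{1-\gamma}},\qquad \chi_\gamma(s)=\frac\pi6\,\frac{s^3}{d_\gamma(s)^2}.$$

**Lemma 2.** *Assume AS1–AS2 and $l+h\le L-1$. For any straggler algorithm, let $s_i$ be the random fraction of active entries of $W_{l+h-i+1}$ that it leaves unread. Then, for each fixed $\gamma$,*
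$$\big|\mathbb E[\varepsilon_{l,h}\mid\mathcal F]\big|^2\le|\varepsilon_{l,h}|^2\;\mathbb E\Big[e^{-\sum_{i=1}^h\chi_\gamma(s_i)}\Bigm|\mathcal H\Big]+o(1),$$
*uniformly over histories and algorithms.*

*Proof:* See Appendix B.

The difficulty is adaptivity. An algorithm might read early layers first and then steer its estimate toward a sparse vector, which would be cheap to propagate. The proof excludes this by deconvolution. The true signal is Gaussian, and so is the error left by unread weights. This forces the signal that the algorithm can form to be Gaussian too.

*3) Accuracy Bound:* For $h\ge1$ and $0\le k\le h$, set
$$\Phi(h,k)=\exp\left(-\frac\pi6\,\frac{hs^3}{(1+s^{2/3})^3}\right),\qquad s=1-\frac kh .$$

**Theorem III.1.** *Assume AS1–AS2, $k\le h$, and $l+h\le L-1$. Every straggler algorithm with deadline $k$ satisfies*
$$\big|\mathbb E[\varepsilon_{l,h}\mid\mathcal F]\big|^2\le\Phi(h,k)\,|\varepsilon_{l,h}|^2+o(1).\tag{3}$$
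*Its estimate obeys*
$$|\hat\delta_l-\delta_l|\ \ge\ |\varepsilon_{l,h}|-\sqrt{\Phi(h,k)}\,|\delta_l-\mu_l|-o(1).\tag{4}$$
*If the estimate is unbiased given $\mathcal H$ and the weights, then also*
$$|\hat\delta_l-\delta_l|^2\ \ge\ \frac{|\varepsilon_{l,h}|^4}{\Phi(h,k)|\varepsilon_{l,h}|^2+o(1)}-|\delta_l-\mu_l|^2 .\tag{5}$$

*Proof:* See Appendix C.

We have $\Phi(h,k)\le\exp(-\pi(h-k)^3/(48h^2))$. Thus, for $0<\eta\le1/2$, a window of length
$$h=k+O\big((k^2\log(1/\eta))^{1/3}+\log(1/\eta)\big)$$
is as accurate at layer $l$ as any algorithm with deadline $k$, up to $\eta|\delta_l|+o(1)$. If this window does not fit in the network, exact backpropagation to layer $l$ already costs at most $h$.

### C. Discussion

The theorem says that approximating the matrix products saves only a vanishing fraction of the time in a deep network. A larger saving must come from predicting the backward signal.

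Inequality (5) bears on the bias of persistent stragglers discussed in [2]. Suppose the deadline is at most a fixed fraction, smaller than one, of a window whose error $|\varepsilon_{l,h}|$ is bounded away from zero. Then every unbiased local estimate has variance exponential in $h$. The growth observed in [7] therefore cannot be removed by coordinating across layers. The hard deadline matters here: under a budget in expectation, a user could occasionally run the whole pass.

The results concern fully connected networks in the infinite-width limit, with a history of fixed length. They bound gradient accuracy rather than the number of training rounds. Residual architectures, mini-batches, and re-encoded or quantized weights are outside the model.

## IV. Case Studies

We now determine the optimal performance in two settings. Both concern the first round, with $\Delta_l=0$ and $W_1$ also having i.i.d. centered Gaussian entries. Then $n_l/n\to1/2$, AS2 holds with probability tending to one, and $\mathbb E\|\delta_l\|^2\to1$. The width always tends to infinity first.

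### A. Unassisted Stragglers

*1) Setup:* The history contains only the forward pass of an input $x\ne0$. Layer $L-1-h$ is said to have *depth* $h$. For a standard Gaussian $g$, define
$$\psi(s)=\mathbb E[g^2;\,-t_s\le g\le t_s],\qquad \mathbb P[-t_s\le g\le t_s]=s .$$
Expanding the Gaussian density gives $\psi(s)=\frac\pi6s^3(1+O(s^2))$.

*2) Results:*

**Theorem IV.1.** *The following hold with probability tending to one over the forward pass.*

*(a) The best fidelity at depth $h$ with deadline $k\le h$ lies between*
$$(1-\psi(1-k/h))^h-o(1)\quad\text{and}\quad\Phi(h,k)+o(1).$$
*Uniformly in $k$, it therefore equals*
$$\exp\left(-\frac{\pi(h-k)^3}{6h^2}\right)+O(h^{-2/9})+o(1).$$

*(b) Let $L\ge2k+2$. As $k\to\infty$, the largest sum of fidelities over depths $1,\dots,L-2$ achievable with deadline $k$ is*
$$k+\frac43\sqrt{\frac{2k}{\pi}}+o(\sqrt k).$$

*Algorithm 1 attains both laws.*

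*Proof:* See Appendix D.

A fixed fidelity $f\in(0,1)$ at depth $h$ thus requires time
$$h-(1+o(1))\big(\tfrac6\pi\ln\tfrac1f\big)^{1/3}h^{2/3}.$$
SALF has total fidelity $k$, so the best possible improvement is about $1.06\sqrt k$ layers.

### B. Server-Assisted Stragglers

*1) Setup:* The output is scalar, and $x$ is uniform on the unit sphere of $\mathbb R^n$. Independently of $x$, the server may compute and share any $r$ adaptive products of each kind per layer. The deadline is $k=\lfloor\theta L\rfloor$, with $0<\theta<1$. Here fidelity is computed with unconditional expectations.

*2) Results:*

**Theorem IV.2.** *As $n\to\infty$, then $r\to\infty$, then $L\to\infty$, the best first-layer fidelity tends to $\theta^3$. It is attained by sending the user one vector in $\mathbb R^n$.*

*Proof:* See Appendix E.

Without assistance, this fidelity is $e^{-\Omega(L)}$ by Theorem IV.1. The optimal assisted user skips the last layers and spends its time on the first $k$.

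## V. Conclusions

We characterized the gradient information available to a straggler in a wide ReLU network. At any fixed round, prediction followed by exact backpropagation is optimal up to a lower-order change in the deadline. In the first round, the truncation used by SALF is first-order optimal for total unassisted fidelity, and magnitude pruning gives the exact second-order gain. Server assistance lets a straggler contribute to the first layer, with optimal fidelity $\theta^3$.

## Appendix

In Appendices A–D we condition on $\mathcal H$. We argue along arbitrary sequences of admissible histories and algorithms, which gives the stated uniformity. Operator norms of the Gaussian matrices have bounded moments of every order. This supplies the uniform integrability needed to pass from convergence in probability to expectations.

### A. Proof of Lemma 1

By (1) and (2),
$$\delta_{l-1}-\mu_{l-1}=D_{l-1}\big[M_l(\delta_l-\mu_l)+P_lG_lQ_l\delta_l\big].$$
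We induct downward from $\delta_L=\mu_L$, with $\tau_L=0$.

A deterministic matrix of bounded rank and norm maps a standard Gaussian vector to $O_P(1)$. Hence the first term in brackets is $o_P(1)$, and removing $P_l$ changes the second by $o_P(1)$. Also,
$$\|Q_l\delta_l\|^2=\|Q_l\mu_l\|^2+\tau_l^2n_l/n+o_P(1).$$
Given $\delta_l$, the vector $G_lQ_l\delta_l$ is isotropic Gaussian. The claim follows with $\tau_{l-1}^2=2(\|Q_l\mu_l\|^2+\tau_l^2n_l/n)$. Independence holds because $\delta_l$ and $g_l$ involve only layers above $l$. ∎

We record a variant for later use.

**Propagation rule.** Let $A=C+PGQ$, where $C$ is deterministic with bounded rank and norm, and $P,Q$ are deterministic orthogonal projections of bounded corank. Let $G$ have i.i.d. $N(0,\sigma^2)$ entries, with $\sigma^2=O(1/n)$ and dimensions at most $n$. Suppose $Y=Y^\circ+o_P(\sqrt n)$ has a fixed number of columns and $(Y,Y^\circ)$ is independent of $G$. Suppose the rows of $Y^\circ$ are independent and centered, with bounded fourth moments. Then, up to $o_P(\sqrt n)$, the rows of $AY$ are i.i.d. $N(0,\sigma^2\mathbb E[Y^{\circ T}Y^\circ])$.

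Indeed, $CY^\circ$, $(I-Q)Y^\circ$, and $(I-P)GY^\circ$ are all $O_P(1)$. Given $Y^\circ$, the rows of $GY^\circ$ are i.i.d. Gaussian with covariance $\sigma^2Y^{\circ T}Y^\circ$, and this covariance concentrates by Chebyshev's inequality.

### B. Proof of Lemma 2

**Step 0: Reduction to a matrix chain.** Put $b=l+h$. If $\tau_b\to0$, both sides vanish. By passing to subsequences, assume $\tau_b$ is bounded away from zero.

Reveal all layers outside the window and all its inactive entries. This can only increase the left side of the lemma. Condition on these inactive entries. Each product in the history then becomes a product with the active block. After rescaling, the transposed active blocks, listed from the top, are
$$A_i=C_i+P_iG_iQ_i\in\mathbb R^{N_i\times N_{i-1}},\qquad N_i=n_{b-i},\quad 1\le i\le h .$$
Here we reuse the letters $P,G,Q$. The entries of $G_i$ are i.i.d. $N(0,1/N_{i-1})$, and the projections have bounded corank. The known matrix $C_i$ has bounded rank. Its norm is bounded outside an event of vanishing probability, which we discard.

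Let $y_0$ be the active part of $\sqrt n(\delta_b-\mu_b)/\tau_b$, which is now known, and let $y_i=A_iy_{i-1}$. By Lemma 1 and the propagation rule, each $y_i$ is standard Gaussian up to $o_P(\sqrt n)$. The active part of $\varepsilon_{l,h}$ is a bounded deterministic multiple of $y_h/\sqrt{N_h}$. Writing $m_i=\mathbb E[y_i\mid\mathcal F]$, it suffices to prove
$$\mathbb E\|m_h\|^2/N_h\le\mathbb E\,e^{-\sum_i\chi_\gamma(s_i)}+o(1).\tag{B.1}$$

Given $\mathcal F$, the $A_i$ are independent Gaussian matrices, so $m_i=\mathbb E[A_i\mid\mathcal F]m_{i-1}$. Put $z_0=y_0$ and $z_i=A_im_{i-1}$. Given $\mathcal F$, the vector $z_i$ is Gaussian with mean $m_i$ and some covariance $\Sigma_i$. By Jensen's inequality, $\|m_i\|/\sqrt n$ has bounded moments.

**Step 1: Making the covariance nearly diagonal.** Let $S_{i,j}$ be the set of unread positions in row $j$ of $A_i$. Let $\mathcal K_i=\ker Q_i$, a deterministic space of bounded dimension. Define
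$$v_{i,j}=\min_{u\in\mathcal K_i}\frac1{N_{i-1}}\sum_{p\in S_{i,j}}(m_{i-1,p}-u_p)^2,\qquad V_i=\operatorname{diag}(v_{i,j})_j .$$
Note that $\|V_i\|=O_P(1)$. We claim that, after $o(n)$ extra reads in each row,
$$\Sigma_i\preceq V_i,\qquad \operatorname{tr}(V_i-\Sigma_i)=o_P(n).\tag{B.2}$$
Such reads can only increase the left side of (B.1), and they change each $s_i$ by $o(1)$. We make them in the order $i=1,\dots,h$, so that $m_{i-1}$ is already final. Drop the layer index and write $m=m_{i-1}$ and $N=N_{i-1}$.

Let $\mathcal L$ be the bounded-dimensional space spanned by $\ker P$ and the active parts of the straggler's forward queries. Consider three spaces of matrices supported on the unread entries:

- $\mathcal R$: each row is the restriction of a vector in $\mathcal K$.
- $\mathcal E\supseteq\mathcal R$: each row is the restriction of a vector in $\mathcal K+\mathbb Rm$.
- $\mathcal C$: each column is the restriction of a vector in $\mathcal L$.

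Let $\alpha_{jp}$ and $\alpha'_{jp}$ be the diagonal entries of $\Pi_{\mathcal E}$ and $\Pi_{\mathcal C}$. They lie in $[0,1]$. The row sums of $\alpha$ and the column sums of $\alpha'$ are $O(1)$. Since one projection acts within rows and the other within columns,
$$\operatorname{tr}(\Pi_{\mathcal E}\Pi_{\mathcal C})=\sum_{j,p}\alpha_{jp}\alpha'_{jp}.$$

We make this sum small by a randomized form of outlier removal (cf. [15]). Let $t_0=\lceil n^{1/4}\rceil$. Each row starts at stage 1. It advances one stage by reading all its entries with $\alpha_{jp}>1/t_0$ and recomputing $\alpha$. Stop row $j$ at an independent uniform stage $t_j\in\{1,\dots,t_0^2\}$. This takes $O(t_0^3)=o(n)$ reads per row.

In the final sum, entries with $\alpha_{jp}\le1/t_0$ contribute $O(n/t_0)$. Rows with $t_j\le t_0$ contribute $O(n/t_0)$ in expectation. Any remaining entry exceeds the threshold at a unique stage $t^*>t_0$, and it stays unread exactly when $t_j\le t^*$. On that event, $\alpha'_{jp}$ depends only on the stages of the other rows. Therefore
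$$\mathbb E[\alpha'_{jp};\,t_j=t^*]=\mathbb E[\alpha'_{jp}]/t^*,$$
where the expectation is over the stages. These entries also contribute $O(n/t_0)$. Hence $\operatorname{tr}(\Pi_{\mathcal E}\Pi_{\mathcal C})=o_P(n)$.

For a vector $w$, restrict $wm^T$ to the unread entries and subtract its projection onto $\mathcal R$. Call the result $X_w$. Then $X_w\in\mathcal E$ and $X_w\perp\mathcal R$. Gaussian conditioning gives
$$w^TVw=\|X_w\|_F^2/N,\qquad w^T\Sigma w=\operatorname{dist}^2(X_w,\mathcal R+\mathcal C)/N .$$
In particular, $\Sigma\preceq V$.

Fix $\eta\in(0,1)$. Let $\mathcal E_0$ be spanned by the eigenvectors of $\Pi_{\mathcal E}\Pi_{\mathcal C}\Pi_{\mathcal E}$ with eigenvalue above $\eta$. Its dimension is $o_P(n)$. If $X_w\perp\mathcal E_0$, then for every $Y\in\mathcal R$,
$$\|(I-\Pi_{\mathcal C})(X_w-Y)\|_F^2\ge(1-\eta)\|(I-\Pi_{\mathcal E_0})(X_w-Y)\|_F^2\ge(1-\eta)\|X_w\|_F^2 .$$
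The last inequality follows by taking the inner product with $X_w$. Thus $w^T(V-\Sigma)w\le\eta\|V\|\|w\|^2$ on a subspace of codimension $o_P(n)$. Consequently $\operatorname{tr}(V-\Sigma)\le\|V\|(\eta n+o_P(n))$, which proves (B.2).

From now on, set $v_{0,j}=0$ and
$$\lambda_i=\operatorname{avg}_jv_{i,j},\qquad Z_i=1-\sum_{q<i}\lambda_q .$$

**Step 2: Errors spread evenly.** For $1\le q<i$ and $T=A_i\cdots A_{q+1}$, we claim that
$$\operatorname{avg}_j\big|(T\Sigma_qT^T)_{jj}-\lambda_q\big|=o_P(1).\tag{B.3}$$
By (B.2) and $\|V_q\|,\|T\|=O_P(1)$, it suffices to show
$$\sup_{v\in[0,1]^{N_q}}\operatorname{avg}_j\Big|\sum_pT_{jp}^2v_p-\operatorname{avg}v\Big|=o_P(1).\tag{B.4}$$
This statement does not involve the algorithm.

Let $T^\circ=G_i\cdots G_{q+1}$. The difference $T-T^\circ$ has bounded rank and norm $O_P(1)$. Hence
$$\sum_{j,p}\big|T_{jp}^2-(T_{jp}^\circ)^2\big|\le\|T-T^\circ\|_F\|T+T^\circ\|_F=O_P(\sqrt n),$$
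and we may replace $T$ by $T^\circ=G_iT'$.

Condition on $T'$, restricting to a bound on its norm. Put $\bar v=\operatorname{tr}(T'\operatorname{diag}(v)T'^T)/N_{i-1}$. For fixed $v\in\{0,1\}^{N_q}$ and signs $\sigma_j$, consider
$$\sum_j\sigma_j\Big(\sum_p(T^\circ_{jp})^2v_p-\bar v\Big).$$
After diagonalization, this is a sum of at most $n^2$ independent centered chi-squared variables with coefficients $O(1/n)$. By Bernstein's inequality, it exceeds $\eta n$ with probability $e^{-\Omega(n^2)}$ for each fixed $\eta>0$.

Take a union bound over the at most $4^n$ choices, and extend to $v\in[0,1]^{N_q}$ by convexity. This proves (B.4) with $\bar v$ in place of $\operatorname{avg}v$. These two numbers are equal when $T'=I$. Otherwise they differ by $o_P(1)$ uniformly in $v$, by induction on $i-q$.

**Step 3: Deconvolution.** Fix $\xi\in\mathbb R$ and write $e(x)=\exp(\sqrt{-1}\,\xi x)$. For deterministic complex numbers $\zeta_j$ of modulus at most one, we claim that
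$$\operatorname{avg}_j\zeta_je(z_{i,j})=e^{-\xi^2Z_i/2}\operatorname{avg}_j\zeta_j+o_P(1).\tag{B.5}$$
For $i=0$ this is the law of large numbers. For $0\le q<i$, set
$$y^{(q)}=A_i\cdots A_{q+1}m_q,\qquad \mathcal G_q=\sigma(\mathcal F,A_{q+1},\dots,A_i).$$
Then $y^{(0)}=y_i$ and $y^{(i-1)}=z_i$. For $q\ge1$, given $\mathcal G_q$, the difference
$$y^{(q-1)}-y^{(q)}=A_i\cdots A_{q+1}(z_q-m_q)$$
is centered Gaussian, with the coordinate variances appearing in (B.3). Therefore the variables
$$f_q=e^{-\xi^2(\lambda_1+\dots+\lambda_q)/2}\operatorname{avg}_j\zeta_je(y_j^{(q)})$$
satisfy $\mathbb E[f_{q-1}\mid\mathcal G_q]=f_q+o_P(1)$.

Since $y_i$ is asymptotically standard Gaussian, $f_0=e^{-\xi^2/2}\operatorname{avg}\zeta+o_P(1)$. All $f_q$ are bounded by one, so successive conditional expectations give the same formula for $f_{i-1}$. Multiplying by $e^{\xi^2(1-Z_i)/2}=O_P(1)$ proves (B.5).

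**Step 4: Few coordinates are small.** For $0\le i<h$, define
$$E_i=\sup_{S,\ u\in\mathcal K_{i+1}}\left[\frac\pi6(Z_i)_+\Big(\frac{\#S}{N_i}\Big)^3-\frac1{N_i}\sum_{p\in S}(z_{i,p}-u_p)^2\right],$$
where $S$ ranges over all sets of coordinates. Clearly $0\le E_i\le\frac\pi6(Z_i)_+\le\frac\pi6$. We claim that $E_i=o_P(1)$. It suffices to prove this on $\{Z_i\ge\eta\}$ for each fixed $\eta>0$.

The function $\varphi_t(x)=(t^2-x^2)_+$ has integral $4t^3/3$ and an integrable Fourier transform. For deterministic $u$, apply (B.5) with $\zeta_p=e(-u_p)$, and use Fourier inversion and dominated convergence. This replaces each $z_{i,p}$ by an $N(0,Z_i)$ variable in the average below. Bounding its density by its maximum gives
$$\operatorname{avg}_p\varphi_t(z_{i,p}-u_p)\le\frac{4t^3}{3\sqrt{2\pi Z_i}}+o_P(1).\tag{B.6}$$

We next make (B.6) uniform over $t\in[0,2]$ and $u\in\mathcal K_{i+1}$. Clip the coordinates of $u$ to $[-K,K]$. This changes only terms where $z_{i,p}$ exceeds $K-2$ in magnitude, and their fraction is at most $\|z_i\|^2/(N_i(K-2)^2)$. For every $\eta'>0$, the clipped vectors of a $d$-dimensional space have an $\eta'$-net in normalized $\ell_1$ distance whose size depends only on $d,K,\eta'$. This is the covering bound for VC-subgraph classes [16, Sec. 2.6]. Apply (B.6) to this deterministic net and a finite grid of $t$. Lipschitz continuity gives uniformity upon letting $\eta'\to0$ and $K\to\infty$.

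For $\rho=\#S/N_i$,
$$\frac1{N_i}\sum_{p\in S}(z_{i,p}-u_p)^2\ge\rho t^2-\operatorname{avg}_p\varphi_t(z_{i,p}-u_p).$$
Choose $t=\rho\sqrt{\pi Z_i/2}\le2$. By (B.6), the right side is at least $\frac\pi6Z_i\rho^3-o_P(1)$. This proves the claim.

Now let $\rho_{i,j}=\#S_{i,j}/N_{i-1}$. Apply the claim at level $i-1$ to $S_{i,j}$ and the minimizer defining $v_{i,j}$. Both are $\mathcal F$-measurable. Taking conditional expectations and using $\Sigma_{i-1}\preceq V_{i-1}$ gives, uniformly in $j$,
$$v_{i,j}+\frac1{N_{i-1}}\sum_{p\in S_{i,j}}v_{i-1,p}\ge\frac\pi6(Z_{i-1})_+\rho_{i,j}^3-o_P(1).\tag{B.7}$$

**Step 5: Accumulating the losses.** Let $\kappa_{i,p}$ be the unread fraction of column $p$ of $A_i$. Set $\kappa_{h+1,p}=0$ and $s_{h+1}=0$. Define
$$\omega_{i,j}=\min\{\gamma,\,1-\gamma\kappa_{i+1,j}\},\qquad \Psi_i=Z_i-\operatorname{avg}_j\omega_{i,j}v_{i,j}.$$
These weights avoid counting the same loss in two adjacent layers. We have $\Psi_0=1$, $Z_{i+1}\le\Psi_i\le Z_i$, and
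$$\Psi_{i-1}-\Psi_i=\operatorname{avg}_j\omega_{i,j}v_{i,j}+\operatorname{avg}_p(1-\omega_{i-1,p})v_{i-1,p}.$$
Multiply (B.7) by $\omega_{i,j}$ and average over $j$. Since $\omega_{i,j}\le\gamma$ and $\gamma\kappa_{i,p}\le1-\omega_{i-1,p}$, we obtain
$$\Psi_{i-1}-\Psi_i\ge\frac\pi6(Z_{i-1})_+\operatorname{avg}_j\omega_{i,j}\rho_{i,j}^3-o_P(1).$$

The function $\kappa\mapsto\min\{\gamma,1-\gamma\kappa\}^{-1/2}$ is convex on $[0,1]$, and its chord is $d_\gamma$. Thus $\operatorname{avg}_j\omega_{i,j}^{-1/2}\le d_\gamma(s_{i+1})$. Hölder's inequality then yields
$$\operatorname{avg}_j\omega_{i,j}\rho_{i,j}^3\ge s_i^3/d_\gamma(s_{i+1})^2 .$$
Using $(Z_{i-1})_+\ge\Psi_{i-1}$ and iterating,
$$Z_{h+1}\le\Psi_h\le\exp\Big(-\frac\pi6\sum_{i=1}^h\frac{s_i^3}{d_\gamma(s_{i+1})^2}\Big)+o_P(1).$$
Since $d_\gamma$ is nondecreasing, replacing $s_{h+1}$ by $s_1$ can only reduce the sum. The rearrangement inequality then bounds the exponential by $e^{-\sum_i\chi_\gamma(s_i)}$.

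Finally,
$$y_h-m_h=\sum_{q=1}^hA_h\cdots A_{q+1}(z_q-m_q)$$
is a sum of orthogonal martingale differences. By (B.2) and (B.3),
$$\frac{\mathbb E\|m_h\|^2}{N_h}=\frac{\mathbb E\|y_h\|^2-\mathbb E\|y_h-m_h\|^2}{N_h}=1-\sum_{q=1}^h\mathbb E\lambda_q+o(1)=\mathbb EZ_{h+1}+o(1).$$
This proves (B.1). ∎

### C. Proof of Theorem III.1

The deadline gives $\operatorname{avg}_is_i\ge s=1-k/h$. The function $\chi_\gamma$ is increasing. It is also convex, because $x^3/y^2$ is jointly convex for $x\ge0$, $y>0$. Hence $\sum_i\chi_\gamma(s_i)\ge h\chi_\gamma(s)$.

For $s>0$, take $\gamma=1/(1+s^{2/3})$. Then $d_\gamma(s)\le(1+s^{2/3})^{3/2}$, and Lemma 2 gives (3). The case $s=0$ is Jensen's inequality.

Write $\varepsilon=\varepsilon_{l,h}$. Since $\mathbb E[\varepsilon\mid J]=0$, we have $\mathbb E\langle\delta_l-\mu_l,\varepsilon\rangle=|\varepsilon|^2$. The best estimate is $\mathbb E[\delta_l\mid\mathcal F]$, and
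$$\mathbb E\langle\delta_l-\mathbb E[\delta_l\mid\mathcal F],\varepsilon\rangle=|\varepsilon|^2-\mathbb E\langle\delta_l-\mu_l,\mathbb E[\varepsilon\mid\mathcal F]\rangle .$$
Cauchy–Schwarz and (3) give (4) along subsequences where $|\varepsilon|$ stays bounded away from zero. If $|\varepsilon|\to0$, (4) is trivial.

For an unbiased estimate of finite variance,
$$|\varepsilon|^2=\mathbb E\langle\hat\delta_l-\mu_l,\varepsilon\rangle\le|\hat\delta_l-\mu_l|\,\big|\mathbb E[\varepsilon\mid\mathcal F]\big| .$$
Unbiasedness also gives $|\hat\delta_l-\mu_l|^2=|\hat\delta_l-\delta_l|^2+|\delta_l-\mu_l|^2$. Together with (3), these imply (5). ∎

### D. Proof of Theorem IV.1

The matrix $M_L$ is the projection of $W_L^T$ onto the direction $a_{L-1}$, which is independent of $W_L$. Hence $\mu_{L-1}\to0$ in probability. For $l=L-1-h$, we may therefore replace $\varepsilon_{l,h}$ by $\delta_l$. Lemma 2 shows that the fidelity at depth $h$ is at most
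$$\mathbb E\,e^{-\sum_{i\le h}\chi_\gamma(s_i)}+o(1).\tag{D.1}$$

Next, run Algorithm 1 from $\delta_{L-1}$. We show inductively that the normalized active coordinates of the true and estimated signals are, up to $o_P(\sqrt n)$, i.i.d. centered Gaussian pairs with covariance
$$\begin{pmatrix}1&q_i\\q_i&q_i\end{pmatrix},\qquad q_i=\prod_{j\le i}(1-\psi(s_j)).\tag{D.2}$$
This holds at $i=0$. By convergence of empirical quantiles, pruning is asymptotically equivalent to thresholding at $\sqrt{q_{i-1}}\,t_{s_i}$. Thresholding keeps the pairs centered. The current error is independent of the estimate, so thresholding multiplies both entries $q_{i-1}$ by $1-\psi(s_i)$. The propagation rule completes the induction. The fidelity at depth $i$ thus tends to $q_i$.

*Part (a).* The two bounds follow from (3) and from (D.2) with $s_i=s=1-k/h$. Put $x=\pi hs^3/6$. Then
$$0\le\Phi(h,k)-e^{-x}\le3s^{2/3}xe^{-x/8}=O(h^{-2/9}).$$
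For $s\le1/2$,
$$(1-\psi(s))^h\ge e^{-x(1+O(s^2))}\ge e^{-x}-O(h^{-2/3}).$$
For $s>1/2$, $e^{-x}$ is exponentially small in $h$. This proves (a).

*Part (b), achievability.* Use $K$ layers with $s_i=\sqrt{2/(\pi(K-i+1))}$. The cost is at most $K-\sum_is_i$, where $\sum_is_i=2\sqrt{2K/\pi}+O(1)$. By (D.2), the total fidelity is at least
$$K-\sum_i(K-i+1)\psi(s_i)=K-\frac13\sum_is_i-O(1).$$
Choose the largest $K$ with $K-\sum_is_i\le k$. This quantity is within one of $k$, and $K=k+O(\sqrt k)$. The total fidelity is therefore at least $k+\frac43\sqrt{2k/\pi}-O(1)$.

*Part (b), converse.* Fix $\eta\in(0,1/2)$. Choose $\gamma$ close to one and then $\tau>0$ small, so that
$$\chi_\gamma(s)\ge(1-\eta)\frac\pi6\min(s,\tau)^3\qquad(0\le s\le1).$$
For any sequence with $\sum_i(1-s_i)\le k$, define
$$R_i=\sum_{h=i}^{L-2}e^{-\sum_{j=i}^h\chi_\gamma(s_j)},\qquad R_{L-1}=0 .$$
By (D.1), it suffices to bound $R_1$. From $R_i=e^{-\chi_\gamma(s_i)}(1+R_{i+1})$ we get
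$$R_i-R_{i+1}\le1-\chi_\gamma(s_i)R_i .$$

Let $c_\eta=\frac23\sqrt{2/\pi}/(1-\eta)$. Choose $R_*$ so that $c_\eta/\sqrt{R_*}\le\eta$ and $(1-\eta)\frac\pi6\tau^3R_*\ge1$. Define the nondecreasing function
$$f(R)=\begin{cases}0,&R<R_*,\\ 1-c_\eta/\sqrt R,&R\ge R_*.\end{cases}$$
Then $f(R)(1-\chi_\gamma(s)R)\le1-s$ for all $R\ge0$ and $s\in[0,1]$. Indeed, the left side is nonpositive if $R<R_*$ or $s>\tau$. In the remaining case, the inequality follows from $f(R)\ge1-\eta$ and
$$\max_{s\ge0}\Big[s-(1-\eta)^2\frac\pi6Rs^3\Big]=\frac{c_\eta}{\sqrt R}.$$

Convexity of $H(R)=\int_0^Rf$ now gives
$$H(R_i)-H(R_{i+1})\le f(R_i)(R_i-R_{i+1})\le1-s_i .$$
Summing yields $R_1-R_*-2c_\eta\sqrt{R_1}\le H(R_1)\le k$. Thus $R_1\le k+2c_\eta\sqrt k+O_\eta(1)$. Let $k\to\infty$ and then $\eta\to0$. ∎

### E. Proof of Theorem IV.2

The sign of $\delta_L$ is known, so take $\delta_L=1$. Write $\delta_l(x)=D_l(x)\beta_l(x)$, where $\beta_l(x)=W_{l+1}^T\delta_{l+1}(x)$.

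We use the known forward correlation law [17], [18]. For two independent inputs, the angle between the vectors entering layer $i$ converges in probability to $\phi_i>0$, where
$$\phi_1=\frac\pi2,\qquad \cos\phi_{i+1}=\frac{\sin\phi_i+(\pi-\phi_i)\cos\phi_i}{\pi}.$$
The fraction of jointly active neurons in layer $i$ tends to $(\pi-\phi_i)/(2\pi)$. The angles decrease to zero and satisfy $\phi_{i+1}=\phi_i-\phi_i^2/(3\pi)+O(\phi_i^3)$, so $\phi_i\sim3\pi/i$. Consequently,
$$\Gamma_b:=\prod_{i=b+1}^{L-1}\Big(1-\frac{\phi_i}\pi\Big)\longrightarrow\theta^3\quad\text{when }b/L\to\theta .$$

Condition only on the forward passes of finitely many independent inputs $x_1,x_2,\dots$, and apply the propagation rule from the top. Up to $o_P(\sqrt n)$, the rows of $\sqrt{n/2}\,(\beta_b(x_1),\beta_b(x_2),\dots)$ are i.i.d. centered Gaussian vectors with covariance
$$\Gamma_b\mathbf 1\mathbf 1^T+(1-\Gamma_b)I .\tag{E.1}$$
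This is the usual backward covariance of wide networks [14].

*Achievability.* Let $b=k+1$. The server draws $r$ independent reference inputs and sends the average $\bar\beta$ of their vectors $\beta_b$. The user backpropagates $D_b(x)\bar\beta$ exactly to layer 1, at cost $k$. By (E.1), the squared error at layer $b$ tends to $(1-\Gamma_b)(1+1/r)$. Since $2n_i/n\to1$, the propagation rule shows that the lower layers preserve this error. The fidelity tends to
$$1-(1-\Gamma_b)(1+1/r),$$
which has the required limit.

*Converse.* Take $h=k+\lceil k^{3/4}\rceil$ and $b=h+1$. As $L\to\infty$, we have $\Phi(h,k)\to0$ and $\Gamma_b\to\theta^3$. Lemma 1 and the propagation rule give $|\varepsilon_{1,h}|^2=|\delta_b-\mu_b|^2+o_P(1)$. Taking $L^2$ norms over the history in (4), it therefore suffices to prove, for fixed $r$ and $L$, that
$$\liminf_{n\to\infty}\mathbb E\|\delta_b-\mu_b\|^2\ge1-\Gamma_b .\tag{E.2}$$

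Let $\mathcal V$ be spanned by the server's forward queries to $W_{b+1}$ and the answers to its backward queries. This space has dimension at most $2r$ and does not depend on $x$. Put $\hat a=a_b/\|a_b\|$. Since
$$M_{b+1}=W_{b+1}^T(I-Q_{b+1})+(I-P_{b+1})W_{b+1}^TQ_{b+1},$$
we have $\mu_b=D_bv$ for some $v\in\mathcal V+\mathbb R\hat a$ whose norm has bounded moments.

For the analysis, average $\beta_b$ over $p$ fresh reference inputs to obtain $\bar\beta$. Set $w(x)=D_b(x)(\beta_b(x)-\bar\beta)$. For an independent copy $x'$, (E.1) gives
$$\|w\|^2\to(1-\Gamma_b)(1+1/p),\qquad \langle w,\delta_b\rangle\to1-\Gamma_b,$$
$$\langle w,\hat a\rangle\to0,\qquad \langle w(x),w(x')\rangle\to(1-\phi_b/\pi)(1-\Gamma_b)/p .$$
Let $S=\mathbb E_x[ww^T]$, with everything except $x$ held fixed. Since $\|S\|_F^2=\mathbb E_{x,x'}\langle w(x),w(x')\rangle^2$,
$$\mathbb E\|\Pi_{\mathcal V}w\|^2\le\sqrt{2r}\,\mathbb E\|S\|_F\le\sqrt{2r}/p+o(1).$$

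Next, fix $\eta>0$ with $4\eta<2\sin(\phi_{b+1}/2)$. We claim that $\operatorname{dist}(\hat a,\mathcal V)>\eta$ with probability tending to one. Otherwise, cover the unit ball of $\mathcal V$ by a bounded number of $\eta$-balls. Along a subsequence, two independent inputs would then satisfy $\|\hat a(x)-\hat a(x')\|\le4\eta$ with probability bounded below. This contradicts convergence of their angle to $\phi_{b+1}$.

On the event in the claim,
$$\|\Pi_{\mathcal V+\mathbb R\hat a}w\|\le(1+1/\eta)\|\Pi_{\mathcal V}w\|+o_P(1).$$
Since $\langle w,\mu_b\rangle=\langle w,v\rangle$, it follows that
$$\mathbb E\langle w,\delta_b-\mu_b\rangle\ge1-\Gamma_b-O(p^{-1/2})-o(1).$$
Apply Cauchy–Schwarz, let $n\to\infty$, and then let $p\to\infty$. This proves (E.2). ∎

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

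[2] N. Lang, A. Cohen, and N. Shlezinger, "Stragglers-aware low-latency synchronous federated learning via layer-wise model updates," arXiv:2403.18375, 2024.

[3] A. Goren, N. Lang, N. Shlezinger, and A. Cohen, "Adaptive deadline and batch layered synchronized federated learning," arXiv:2505.23973, 2025.

[4] K. Gruntkowska, Y. Maziane, Z. Qu, and P. Richtárik, "Drop-Muon: Update less, converge faster," arXiv:2510.02239, 2025.

[5] X. Sun, X. Ren, S. Ma, and H. Wang, "meProp: Sparsified back propagation for accelerated deep learning with reduced overfitting," *ICML*, 2017.

[6] M. Adelman, K. Y. Levy, I. Hakimi, and M. Silberstein, "Faster neural network training with approximate tensor operations," arXiv:1805.08079, 2018.

[7] D. Oktay, N. McGreivy, J. Aduol, A. Beatson, and R. P. Adams, "Randomized automatic differentiation," *ICLR*, 2021.

[8] K. Bakong, L. Massoulié, E. Oyallon, and K. Scaman, "Unbiased approximate vector-Jacobian products for efficient backpropagation," arXiv:2602.14701, 2026.

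[9] M. Jaderberg et al., "Decoupled neural interfaces using synthetic gradients," *ICML*, 2017.

[10] Y. J. Zhang, Z. Tang, and S. Koyejo, "Is backpropagation optimal? When synthetic gradients improve sample efficiency," arXiv:2605.27946, 2026.

[11] U. Singhal et al., "How to guess a gradient," arXiv:2312.04709, 2023.

[12] G. Yang and E. J. Hu, "Tensor Programs IV: Feature learning in infinite-width neural networks," *ICML*, 2021.

[13] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[14] G. Yang, "Tensor Programs II: Neural tangent kernel for any architecture," arXiv:2006.14548, 2020.

[15] J. Dunagan and S. Vempala, "Optimal outlier removal in high-dimensional spaces," *J. Comput. Syst. Sci.*, 2004.

[16] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

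[17] Y. Cho and L. K. Saul, "Kernel methods for deep learning," *NeurIPS*, 2009.

[18] S. Hayou, A. Doucet, and J. Rousseau, "On the impact of the activation function on deep neural networks training," *ICML*, 2019.
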